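# In-Context Universal Approximation via Exponential Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the in-context universal approximation theorem of Hu, Chen, Lin, Su and Liu (2026). The theorem says that one frozen softmax-attention network approximates every map in a Lipschitz sequence-to-sequence class when only its prompt changes. In our proof, the prompt lists the coefficients of an exponential sum. One attention layer copies the input to every token, and each head of a second layer evaluates one term of the sum. The argument is explicit and assumes no approximation or emulation theorem. It needs two layers in place of six or eight, and it bounds the error uniformly. The accompanying composition theorems follow in a few lines.

## 1 Introduction

We study how a frozen softmax Transformer approximates a whole class of functions through its prompt. Hu et al. (2026) construct one attention-only network $T$ and, for each Lipschitz target $f$, a prompt $P_f$ such that

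$$T([X;P_f])\approx f(X).$$

Their setting is restrictive. The network has no feed-forward layers. The prompt occupies extra rows, so the number of tokens does not grow with the accuracy.

Their proof has three ingredients:

- **A surrogate Transformer** approximates $f$. It comes from earlier universality theorems, proved by contextual mapping or by interpolation.
- **Emulation lemmas** reproduce each surrogate layer from its encoded weights. They rest on an earlier theorem about truncated linear models.
- **A stability analysis** carries the errors, including those made in copying the prompt, through six or eight layers.

We choose a different surrogate, and the last two ingredients become unnecessary. Softmax already contains an exponential. If one token takes almost all the attention and carries the value zero, then the output of the head is nearly an exponential of that token's score. The values of the other tokens supply a coefficient. Hence attention evaluates exponential sums directly, and Bernstein's classical argument shows that these sums approximate $f$.

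**Contributions.**

- **A Short Proof of In-Context Universality.** We prove both forms of the theorem, in their original input formats, from three elementary lemmas (Theorem 3.1 and Corollary 3.1.1). Section 3.2 contains the entire argument.
- **Emulation and Composition.** The same lemmas show that two layers execute any bounded family of prompt-encoded networks (Corollary 3.1.2). They also give both composition theorems, with depth independent of the number of subroutines (Theorems 4.1 and 4.2).
- **Optimal Depth.** One layer is not enough when $d\ge2$ and $n\ge3$ (Proposition 3.1).

**Organization.** Section 2 fixes the model and states the target theorems. Section 3 proves them. Section 4 treats composition. Appendix A discusses the result, Appendix B credits earlier ideas, and Appendix C proves the supplementary statements.

**Notations.** Tokens are columns. We write $[A;B]$ for vertical stacking, $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. Matrix norms are entrywise, and $\langle\Omega,X\rangle=\sum_{i,j}\Omega_{ij}X_{ij}$. We assume $n\ge2$, whereas Hu et al. (2026) assume $n>2$.

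## 2 Preliminaries

### 2.1 Attention Layer and Prompt Encoding

We use the model and the encoding of Hu et al. (2026).

**Definition 2.1** (Attention Layer). *With $\sigma$ the columnwise softmax, an attention layer is a map*

$$\mathrm{Attn}(Z)=\sum_{h=1}^H V_hZ\,\sigma\big((K_hZ)^\top Q_hZ\big).$$

*We write $\mathrm{Attn}_\ell$ for a composition of $\ell$ layers. The number of rows may change between layers.*

We absorb the output projection into $V_h$ and the inverse temperature into $Q_h$. Thus all results hold at any fixed temperature. Two facts are immediate from the definition:

- **(F1)** A vertical stack of layers with a common input is a layer.
- **(F2)** For any fixed matrix $W$, the map $Z\mapsto\mathrm{Attn}(WZ)$ is a layer.

**Definition 2.2** (Prompt Encoding). *For $w\in\mathbb R^s$, let*

$$\mathrm{Enc}(w)=\begin{bmatrix}0&w&\cdots&(n-1)w\\ w&w&\cdots&w\end{bmatrix},\qquad P(w)=[\mathrm{Enc}(w);I_n].$$

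### 2.2 Two Forms of In-Context Universality

Fix $b,L>0$ and $1\le p<\infty$. Let $\mathcal C=[-b,b]^{d\times n}$, and let $\mathcal F_L$ consist of the maps $\mathcal C\to\mathcal C$ that are $L$-Lipschitz for $\|\cdot\|_\infty$. Set

$$\mathrm d_p(f_1,f_2)=\Big(\int_{\mathcal C}\|f_1(X)-f_2(X)\|_p^p\,\mathrm dX\Big)^{1/p}.$$

Hu et al. (2026, Theorems 3.1 and 3.2) prove the following for every $\epsilon>0$. The network and the prompt shape do not depend on $f$.

- **(T1)** Let $E\in\mathbb R^{d\times n}$ be a separating positional encoding. In particular, the cubes $E_{:,j}+[-b,b]^d$ are disjoint. There is $T=\mathrm{Attn}_6$ such that each $f\in\mathcal F_L$ has a prompt $P_f$ for which $X\mapsto T([X+E;P_f])$ is within $\epsilon$ of $f$ in $\mathrm d_p$.
- **(T2)** Let $X_a=[[X,0];I_{n+1}]$. There is $T=\mathrm{Attn}_8$ such that each $f\in\mathcal F_L$ has a prompt $P_f$ for which $X\mapsto T([X_a;P_f])_{:,1:n}$ is within $\epsilon$ of $f$ in $\mathrm d_p$.

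**Prompt Formats.** Each prompt encodes the weight vector $\phi$ of a network $N_\phi$ of fixed size.

- In (T1), $N_\phi(X)=\mathrm{FF}_2\circ\mathrm{Attn}^{\mathrm{Res}}\circ\mathrm{FF}_1(X+E)$. Each $\mathrm{FF}_i$ is a tokenwise ReLU network with one hidden layer, and $\mathrm{Attn}^{\mathrm{Res}}$ is the identity plus one head.
- In (T2), $N_\phi(X)=\mathrm{Attn}_4(X_a)_{:,1:n}$.

Both formats cut $\phi$ into pieces, apply $\mathrm{Enc}$ to each piece, and stack the results with identity blocks. Thus both equal $P(\phi)$ up to a fixed reordering and repetition of rows, with $n+1$ columns in (T2).

## 3 In-Context Universal Approximation

### 3.1 Proof Strategy Overview

We keep the three-step outline of Hu et al. (2026) and change the surrogate.

- **Step 1: Exponential Surrogate.** Approximate $f$ by an exponential sum $A_w$ whose frequencies do not depend on $f$ (Lemma 3.1).
- **Step 2: In-Context Evaluation.** Copy $X$ to every token exactly (Lemma 3.2). Then evaluate $A_w(X)$ with one head per term (Lemma 3.3).
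- **Step 3: Total Error.** Add the two errors (Theorem 3.1).

### 3.2 Attention-as-Exponential Route

**Definition 3.1** (Exponential Sum). *Fix a finite set $\Lambda\subset\mathbb R^{d\times n}$. Let $w$ list vectors $c_{\Omega,k}\in\mathbb R^{d'}$ for $\Omega\in\Lambda$ and $k\in[n]$. Define $A_w:\mathbb R^{d\times n}\to\mathbb R^{d'\times n}$ by*

$$A_w(X)_{:,k}=\sum_{\Omega\in\Lambda}c_{\Omega,k}\,e^{\langle\Omega,X\rangle}.$$

**Approximating the Target.** We apply Bernstein's (1912) argument after an exponential change of variable. Here $d'=d$.

**Lemma 3.1** (Exponential Surrogate). *For every $\delta>0$, there are a finite set $\Lambda$ and a bound $B$ such that each $f\in\mathcal F_L$ has a vector $w_f$ with*

$$\|w_f\|_\infty\le B,\qquad \sup_{X\in\mathcal C}\|A_{w_f}(X)-f(X)\|_\infty\le\delta.$$

*Proof.* The function $\psi(u)=2b\log_2(1+u)-b$ is a $3b$-Lipschitz bijection from $[0,1]$ to $[-b,b]$. Apply it entrywise, and put $U=\psi^{-1}(X)$. Then

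$$U_{ij}=\sqrt2\,e^{\lambda X_{ij}}-1,\qquad \lambda=\frac{\ln 2}{2b}.$$

Let $Y$ have independent entries $Y_{ij}\sim\mathrm{Binomial}(g,U_{ij})$, and set $A(X)=\mathbb E f(\psi(Y/g))$. Each $Y_{ij}/g$ has mean $U_{ij}$ and variance at most $1/(4g)$. Hence

$$\|A(X)-f(X)\|_\infty\le3bL\,\mathbb E\|Y/g-U\|_2\le3bL\sqrt{\frac{dn}{4g}}.$$

Choose $g$ so that this is at most $\delta$, and let $\Lambda=\lambda\{0,\dots,g\}^{d\times n}$. Each probability $\Pr[Y=y]$ is a polynomial of degree at most $g$ in each $U_{ij}$. It therefore expands as $\sum_{\Omega\in\Lambda}a_{y,\Omega}e^{\langle\Omega,X\rangle}$, with constants $a_{y,\Omega}$ independent of $f$. Thus $A=A_{w_f}$ for

$$c_{\Omega,k}=\sum_y a_{y,\Omega}\,f(\psi(y/g))_{:,k}.\tag{1}$$

Take $B=b\sum_{y,\Omega}|a_{y,\Omega}|$. $\square$

**Copying Tokens.** A softmax head puts positive weight on every token. A second, uniform head cancels the unwanted weight.

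**Lemma 3.2** (Exact Copying). *Fix a matrix $V$ and a matrix $S\in\{0,1\}^{n\times n}$ with exactly one $1$ in each column. On inputs $Z$ that contain $I_n$ in fixed rows, a two-head layer computes $VZS$ exactly.*

*Proof.* Keys and queries that read the identity block produce any fixed score matrix. We have $\sigma(S\ln2)=(S+\mathbf 1\mathbf 1^\top)/(n+1)$ and $\sigma(0)=\mathbf 1\mathbf 1^\top/n$. Therefore

$$VZS=(n+1)VZ\,\sigma(S\ln2)-nVZ\,\sigma(0).\qquad\square$$

**Evaluating the Surrogate.** The upper block of $\mathrm{Enc}(w)$ vanishes at the first token. We send almost all the attention there.

**Lemma 3.3** (Prompt-Encoded Exponential Sums). *Fix $\Lambda$, $d'$, a compact set $\mathcal K\subset\mathbb R^{d\times n}$, and $B,\delta>0$. There is $T=\mathrm{Attn}_2$ such that*

$$\|T([X;P(w)])-A_w(X)\|_\infty\le\delta\qquad\text{for all }X\in\mathcal K,\ \|w\|_\infty\le B.$$

*Proof.* **First layer.** Apply Lemma 3.2 to the rows of $X$ with $S=e_i\mathbf 1^\top$ for each $i\in[n]$, and to the rows of $P(w)$ with $S=I_n$. Stack the results by (F1). Token $j$ becomes

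$$[X_{:,1};\dots;X_{:,n};\ (j-1)w;\ w;\ e_j].$$

**Second layer.** Fix $R>0$, and use one head for each $(\Omega,k)\in\Lambda\times[n]$. Write $t=\langle\Omega,X\rangle$ and $c=c_{\Omega,k}$. Give token $j$ the following key, query and value:

$$\mathbb 1_{\{j=1\}},\qquad q_j=R-t+R\,\mathbb 1_{\{j\ne k\}},\qquad \frac{e^R}{\binom n2}(j-1)c.$$

All three are fixed linear functions of the token, since $e_j$ supplies the constants and the indicators.

For query $j$, the first token has score $q_j$ and value $0$. The other tokens have score $0$, and their values sum to $e^Rc$. So the head outputs $\alpha_jc$ in column $j$, where

$$\alpha_j=\frac{e^R}{e^{q_j}+n-1}.$$

For $j\ne k$, we have $0<\alpha_j\le e^{t-R}$. For $j=k$, we have

$$\alpha_k=\frac{e^t}{1+(n-1)e^{t-R}},\qquad\text{so}\qquad|\alpha_k-e^t|\le(n-1)e^{2t-R}.$$

Let $\tau$ be the maximum of $|\langle\Omega,X\rangle|$ on $\Lambda\times\mathcal K$. The sum of all heads differs from $A_w(X)$ by at most $2nB|\Lambda|e^{2\tau-R}$ in each entry. Choose $R$ so that this is at most $\delta$. $\square$

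**In-Context Universal Approximation.** We now combine the lemmas.

**Theorem 3.1** (In-Context Universality via Exponential Sums). *Fix any $E\in\mathbb R^{d\times n}$, $\ell\ge2$ and $\epsilon>0$. There are a network $T=\mathrm{Attn}_\ell$ and a bounded family $(w_f)_{f\in\mathcal F_L}$ in some $\mathbb R^s$ such that*

$$\sup_{X\in\mathcal C}\|T([X+E;P(w_f)])-f(X)\|_\infty\le\epsilon\qquad\text{for every }f\in\mathcal F_L.$$

*Proof.* For $E=0$ and $\ell=2$, apply Lemmas 3.1 and 3.3 with $\delta=\epsilon/2$ and $\mathcal K=\mathcal C$. For general $E$, the identity $X=(X+E)-EI_n$ is a fixed row operation on the input, which (F2) absorbs. For $\ell>2$, prepend identity layers, given by Lemma 3.2 with $V=I$ and $S=I_n$. $\square$

**Corollary 3.1.1** (The Original Statements). *(T1) and (T2) hold, with uniformly bounded prompts. They remain true at every depth $\ell\ge2$, and with the uniform distance in place of $\mathrm d_p$.*

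*Proof.* Choose the size of $N_\phi$ so that it has at least $s$ weights, and let $P_f$ encode $\phi=[w_f;0]$. A fixed selection of rows of $P_f$ equals $P(w_f)$. So Theorem 3.1 and (F2) give (T1) with uniform error.

For (T2), do the same at length $n+1$, with $E=0$ and the $L$-Lipschitz target $[X,y]\mapsto[f(X),0]$. The first $d$ rows of $X_a$ supply the input $[X,0]$.

Finally, a uniform error of $\epsilon/(dn\,\mathrm{vol}(\mathcal C))^{1/p}$ gives a $\mathrm d_p$ error of at most $\epsilon$. $\square$

The proof of the main theorem is now complete.

**Remark 3.1** (Explicit Prompt and Size). Equation (1) compiles $f$ into $w_f$ by a fixed linear map of finitely many samples. For uniform error $\epsilon$, take $g=\lceil9b^2L^2dn/\epsilon^2\rceil$. The two layers in Theorem 3.1 then have $2(n+1)$ and $n(g+1)^{dn}$ heads.

### 3.3 Prompt-Programmable Emulation and Optimal Depth

Corollary 3.1.1 uses the weight slots of the prompt to store coefficients. The construction of Hu et al. (2026) has a further property: the encoded network $N_\phi$ itself approximates $f$, and $T$ emulates it. We recover this property without emulating any individual layer. The output $N_\phi(X)$ is a continuous function of the data and the prompt together, and that suffices.

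**Corollary 3.1.2** (Two-Layer Emulation). *Let $\mathcal K\subset\mathbb R^{D\times n}$ be a compact set of matrices that contain $I_n$ in fixed rows. Let $G:\mathcal K\to\mathbb R^{d'\times n}$ be continuous. For all $\ell\ge2$ and $\epsilon>0$, some $\mathrm{Attn}_\ell$ is uniformly within $\epsilon$ of $G$ on $\mathcal K$.*

*Proof Sketch.* Approximate $G$ by one exponential sum, and absorb its prompt into the weights. Appendix C.1 gives the details. $\square$

**Corollary 3.1.3** (Prompts That Encode an Approximating Network). *In (T1) and (T2), at any depth $\ell\ge2$, one may also require the following. The network $N_{\phi_f}$ encoded by $P_f$ satisfies $\mathrm d_p(N_{\phi_f},f)\le\epsilon$, and the prompted output is uniformly within $\epsilon$ of $N_{\phi_f}$.*

*Proof.* See Appendix C.2. $\square$

The depth cannot be lowered further in general.

**Proposition 3.1** (One Layer Is Not Enough). *Let $d\ge2$ and $n\ge3$. There are $f\in\mathcal F_L$ and $\epsilon_0>0$ with the following property. For every attention layer, every $E$ and every prompt $P$, the map $X\mapsto\mathrm{Attn}([X+E;P])$ has $\mathrm d_p$ distance at least $\epsilon_0$ from $f$.*

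*Proof.* See Appendix C.3. $\square$

## 4 In-Context Function Composition

We next recover the two composition theorems of Hu et al. (2026). Fix $m\ge1$, $\ell\ge2$ and $\epsilon>0$. All prompts in this section have the format of (T2). For $f_1,\dots,f_m\in\mathcal F_L$, write $F_i=f_i\circ\dots\circ f_1$.

### 4.1 One-Pass Composition

Here the network receives all subroutine prompts at once.

**Theorem 4.1** (One-Pass Composition at Constant Depth). *There are $T=\mathrm{Attn}_\ell$ and a rule $f\mapsto P_f$ such that, for all $f_1,\dots,f_m\in\mathcal F_L$ and $X\in\mathcal C$,*

$$\|T([X_a;P_{f_1};\dots;P_{f_m}])_{:,1:n}-F_m(X)\|_\infty\le\epsilon.$$

*Proof.* See Appendix C.4. $\square$

### 4.2 Multi-Pass Composition

Here each call receives one prompt and the previous output.

**Theorem 4.2** (Multi-Pass Composition). *There are $T=\mathrm{Attn}_\ell$ and a rule $f\mapsto P_f$ with the following property. For $f_1,\dots,f_m\in\mathcal F_L$ and $X\in\mathcal C$, define*

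$$X^{(0)}=X,\qquad X^{(i)}=T([X^{(i-1)}_a;P_{f_i}])_{:,1:n}.$$

*Then $\|X^{(i)}-F_i(X)\|_\infty\le\epsilon$ for every $i\in[m]$.*

*Proof.* See Appendix C.4. $\square$

**Comparison with Existing Work.** The choices $\ell=8m$ and $\ell=8$ give Theorems 4.1 and 4.2 of Hu et al. (2026), after rescaling $\epsilon$ as in Corollary 3.1.1. The choice $\ell=2$ shows that width can replace their linear growth in depth.

# Appendix

## A Conclusion and Discussion

In-context universality follows from a variance bound and two softmax calculations. The proof needs no contextual mapping, no simulation of ReLU units and no exceptional set of inputs. Only the last layer makes an error, so it also needs no Lipschitz estimate for attention.

The result concerns expressive power. The coefficients and value weights are large, and the sum relies on cancellation. Our head count has order $\epsilon^{-2dn}$. This matches the order that Hu et al. (2026, Table 2) report for (T2) and exceeds the order $\epsilon^{-dn}$ that they report for (T1). Neither theorem asserts a size bound. We give no width bound for Corollaries 3.1.2 and 3.1.3 or for Theorem 4.1.

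## B Related Work

**Prompt-Programmed Emulation.** The problem and the target theorems are due to Hu et al. (2026), and we know of no other earlier proof of (T1) or (T2). The encoding $\mathrm{Enc}$ appears in Hu, Liu, Zhang and Liu (2026). Liu, Andoni and Hsu (2026) simulate Transformers exactly with one fixed Transformer. Their program is an embedding matrix that multiplies the data before the network runs. Here the frozen network must form the products of program and data itself.

**Prompts as Extra Tokens.** Petrov et al. (2024) and Hsu and Lai (2026) obtain universality from prefixes and soft prompts. The closest idea to Lemma 3.3 is in Ma et al. (2025, Lemma 4). They pass through exponential networks and use one extra unit to handle the softmax normalization. They treat one query vector and spend one context token per exponential. We spend one head per term and keep the sequence length fixed, as (T1) and (T2) require.

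**Attention-Only Approximation.** Huben and Morris (2023) implement a neuron by one masked head with a zero-valued bias token. Our second layer uses the same device, with the coefficient read from the prompt. Hu et al. (2025) prove attention-only universality with target-dependent weights by selecting interpolation points. Their four-layer theorem underlies the original proof of (T2). Corollary 3.1.2 gives its conclusion with two layers.

**Exact Copying.** Hu et al. (2026) copy the identity block exactly by inverting a fixed softmax matrix. De Feo (2026) gathers the whole input exactly by inverting the mixing across heads, and then applies feed-forward layers. Lemma 3.2 is a two-head form of this cancellation. Differences of softmax maps also appear as an architecture in Ye et al. (2025).

**Supplementary Arguments.** Appendix C.2 follows the quantization scheme of Yun et al. (2020) and Kajitsuka and Sato (2024), with a sum code as in Zaheer et al. (2017). The operator in Appendix C.3 is Cayley's classical omega process. The clipping argument in Appendix C.4 is that of Hu et al. (2026).

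## C Proofs of Main Text

Theorem 3.1 and Corollary 3.1.1 use nothing from this appendix.

### C.1 Proof of Corollary 3.1.2

The Stone–Weierstrass theorem says that an algebra of continuous real functions on a compact set is uniformly dense if it contains the constants and separates points. The span of the functions $Z\mapsto e^{\langle\Omega,Z\rangle}$ is such an algebra. Applying the theorem to each entry of $G$ gives an exponential sum $A_w$ within $\epsilon/2$ of $G$ on $\mathcal K$.

Lemma 3.3, with $D$ in place of $d$, gives $T=\mathrm{Attn}_2$ such that $T([Z;P(w)])$ is within $\epsilon/2$ of $A_w(Z)$. Now $w$ is fixed and $P(w)=P(w)I_n$. Hence $[Z;P(w)]=WZ$ on $\mathcal K$ for a fixed matrix $W$. Absorb $W$ by (F2), and prepend $\ell-2$ identity layers by Lemma 3.2. $\square$

### C.2 Proof of Corollary 3.1.3

It suffices to find a fixed network size and a bounded family $(\phi_f)$ with $\mathrm d_p(N_{\phi_f},f)\le\epsilon/2$. Indeed, let $X$ range over $\mathcal C$ and $\phi$ over a closed box containing this family. The prompted inputs form a compact set, and $(X,\phi)$ is an affine function of the input. So $N_\phi(X)$ is continuous in the input. Apply Corollary 3.1.2 with a sufficiently small tolerance, padding the output by a zero column in (T2).

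**The Network in (T2).** Apply Theorem 3.1 with $\ell=4$ and $E=0$ at length $n+1$, as in Corollary 3.1.1. Its input $[[X,0];P(w_f)]$ equals $W_fX_a$, where the matrix $W_f$ is affine in $w_f$. Absorb $W_f$ by (F2). This gives four-layer networks of one size with bounded weights.

**The Network in (T1).** Cut each of the disjoint cubes $E_{:,j}+[-b,b]^d$ into $g^d$ equal cubic cells. Number all cells $0,\dots,M-1$. The *core* of a cell is its closed concentric copy scaled by $1-\delta$. Call $X$ *good* if each column $z_j$ of $X+E$ lies in a core, say that of cell $k_j$. Good inputs fill a fraction $(1-\delta)^{dn}$ of $\mathcal C$.

For good $X$, consider the integer

$$u_j=2^{k_j}+2^M\sum_{i=1}^n2^{k_i}.$$

The $k_i$ are distinct, so the binary digits of $u_j$ determine $k_j$ and the set $\{k_1,\dots,k_n\}$. Each cell belongs to only one cube. Hence $u_j$ determines both $j$ and the matrix $\bar X$ for which the columns of $\bar X+E$ are the cell centers. We have $\|X-\bar X\|_\infty\le b/g$.

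We now choose the three layers.

- **$\mathrm{FF}_1$.** ReLU networks with one hidden layer are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$ (Leshno et al., 1993). The cores are disjoint and compact. So some such network $h$ satisfies $|h-2^k|\le1/(4+4n2^M)$ on core $k$, for every $k$. Let $\mathrm{FF}_1$ write $h$ to the first coordinate.
- **$\mathrm{Attn}^{\mathrm{Res}}$.** Take $K=Q=0$ and $V=n2^MI_d$. The first coordinate of token $j$ becomes $h(z_j)+2^M\sum_ih(z_i)$. For good $X$, this is within $1/4$ of $u_j$.
- **$\mathrm{FF}_2$.** Apply a continuous piecewise linear map $\mathbb R\to[-b,b]^d$ to that coordinate. Let it equal $f(\bar X)_{:,j}$ on $[u_j-\frac14,u_j+\frac14]$ for each possible code. Let it be affine between consecutive intervals and constant beyond them. It is a constant plus a linear combination of ReLU units, with breakpoints independent of $f$ and coefficients bounded by $4b$.

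The size and the weight bounds do not depend on $f$. The entrywise error is at most $Lb/g$ on good inputs and at most $2b$ elsewhere. Take $g$ large and $\delta$ small. $\square$

### C.3 Proof of Proposition 3.1

Write $\partial_{ij}=\partial/\partial X_{ij}$ and $\mathcal D=\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$. Let $F(X)$ be entry $(1,3)$ of $\mathrm{Attn}([X+E;P])$.

**Step 1: A Differential Equation for $F$.** Freeze all entries of $X$ outside its upper-left $2\times2$ block. The query of token $3$ is then constant. In each head, token $i\in\{1,2\}$ has score $a_1X_{1i}+a_2X_{2i}$ plus a constant, with the same $a_1,a_2$ for both tokens. The other scores are constant. So $F$ is a sum of terms $vu$, where $v$ is affine and

$$u=\gamma(a_1X_{11}+a_2X_{21},\ a_1X_{12}+a_2X_{22})$$

for a smooth function $\gamma$. The chain rule gives $\mathcal Du=0$. Hence $\mathcal D(vu)$ is a linear combination of first derivatives of $u$ with constant coefficients, and $\mathcal D$ annihilates these too. Thus $\mathcal D^2F=0$.

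**Step 2: A Target That Violates It.** Let $\Delta=X_{11}X_{22}-X_{12}X_{21}$. Let $f$ have entry $(1,3)$ equal to $\kappa\Delta^2$ and all other entries zero. For small $\kappa>0$, we have $f\in\mathcal F_L$. Since $\mathcal D\Delta^2=6\Delta$ and $\mathcal D\Delta=2$, we get $\mathcal D^2f_{13}=12\kappa$.

Fix a smooth function $\chi$ with integral $1$ and compact support in the interior of $\mathcal C$. Integration by parts gives

$$\int_{\mathcal C}(f_{13}-F)\,\mathcal D^2\chi\,\mathrm dX=12\kappa.$$

By Hölder's inequality, $\|f_{13}-F\|_{L^p}\ge12\kappa/\|\mathcal D^2\chi\|_{L^{p'}}$, where $1/p+1/p'=1$. This positive bound does not depend on the layer, $E$ or $P$. $\square$

### C.4 Proofs of Theorems 4.1 and 4.2

**Multi-Pass.** Let $\mathcal C_+=[-b-1,b+1]^{d\times n}$. Extend each $f\in\mathcal F_L$ to $\mathcal C_+$ by first clipping its input entrywise to $[-b,b]$. The extension is $L$-Lipschitz. Apply the uniform form of (T2) from Corollary 3.1.1 on $\mathcal C_+$, with an error $\eta>0$ such that

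$$\eta\sum_{k=0}^{m-1}L^k\le\min\{1,\epsilon/2\}.$$

Put $r_i=\|X^{(i)}-F_i(X)\|_\infty$, with $F_0$ the identity, so $r_0=0$. If $r_{i-1}\le1$, then $X^{(i-1)}\in\mathcal C_+$, and therefore $r_i\le\eta+Lr_{i-1}$. By induction,

$$r_i\le\eta\sum_{k=0}^{i-1}L^k\le\min\{1,\epsilon/2\}\qquad\text{for all }i\in[m].$$

This proves Theorem 4.2.

**One-Pass.** Keep the same prompts. The inputs $Z=[X_a;P_{f_1};\dots;P_{f_m}]$ form a bounded set and contain $I_{n+1}$ in fixed rows. The recursion above defines a continuous map $G(Z)=[X^{(m)},0]$ on the closure of this set. By Corollary 3.1.2, some $\mathrm{Attn}_\ell$ is uniformly within $\epsilon/2$ of $G$. Since $r_m\le\epsilon/2$, this proves Theorem 4.1. $\square$
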